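# The Price of Depth in Clean-Label Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how depth limits the robustness of stochastic gradient descent (SGD) to clean-label poisoning. We consider bias-free ReLU networks with $L\ge2$ hidden layers, wide enough to be in the kernel regime, and trained by one shuffled pass of SGD on the logistic loss. The inputs follow any $k$-dimensional (Ahlfors regular) distribution on the sphere with separated classes. When the step size times the sample size is large compared with $L$, the largest tolerable per-sample perturbation is $L^{-1/k}$ for $k>1$, $(\ln L)/L$ for $k=1$, and $1/L$ for $0<k<1$, up to distribution-dependent constants. Well below this threshold, SGD has small error against every attack. Well above it, rounding the inputs of one class to a finite set makes the network predict the other class on almost all clean inputs, although the same network learns from unpoisoned data. For $k>1$, randomly displacing the training inputs restores a tolerance that is independent of depth.

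## 1. Introduction

In a clean-label poisoning attack, an adversary moves the training inputs slightly and leaves their labels alone. Wang, Mianjy and Arora (2021) proved that SGD on two-layer ReLU networks withstands such attacks when the width lies in a suitable range. They also observed that the error after poisoning first falls and then rises with the width. Their closing question is whether this U-curve is particular to width, and what role depth plays.

Existing kernel theory suggests two conflicting answers. The tangent kernels of deep and shallow ReLU networks define essentially the same function space (Bietti & Bach, 2021; Chen & Xu, 2021), so depth might not matter. On the other hand, moving an input by $1/L$ changes its depth-$L$ tangent features by a constant amount, so perturbations of that size might be fatal.

For data of dimension $k>1$, neither answer is right. A wide network tolerates perturbations of size $B$ until its depth reaches order $B^{-k}$, the number of balls of radius $B$ needed to cover a class. Our contributions, for sufficiently wide networks and the distributions of Assumption 1 below, are as follows.

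- In Section 3.1, we give an attack that erases a class. For $k>1$, it suffices to round that class to $o(L)$ of its own points. Every poisoned example remains a correctly labeled point of the support, and more data does not remove the effect.
- In Sections 3.2 and 3.3, we show that no attack succeeds with a budget of smaller order, even if it sees the whole sample. This gives the threshold for the per-sample budget for every $k>0$. For $k>1$ it also gives the threshold for the overall budget, when individual perturbations are at most a fixed fraction of the class separation.
- In Section 3.4, we show that dithering the training inputs removes the dependence of the tolerance on depth when $k>1$.

### 1.1. Problem Setup

Let $\mathcal D$ be a distribution on $\mathbb S^{d-1}\times\{\pm1\}$ with input marginal $\mu$. Write $\theta(x,x')$ for the angle between two inputs.

**Assumption 1.** The two labels have probabilities $p_+,p_->0$. The supports $\mathcal X_+,\mathcal X_-$ of the two classes are at angular distance $\gamma>0$. There are $k,c,C>0$ such that, for all $x\in\mathcal X:=\mathcal X_+\cup\mathcal X_-$ and $0<r\le\pi$,
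$$c\,r^k\le\mu\{x':\theta(x,x')\le r\}\le C\,r^k .$$

One example is the uniform distribution on two disjoint closed caps of a $k$-dimensional subsphere.

The network has $L$ hidden layers of width $m$. With $\sigma(v)=\max\{v,0\}$, it computes
$$x^0=x,\qquad x^l=\sqrt{2/m}\;\sigma(W^lx^{l-1}),\qquad f(x;W)=L^{-1/2}\langle a,x^L\rangle .$$
The vector $a$ is uniform on $\{\pm1\}^m$ and stays fixed. The matrices $W^1,\dots,W^L$ start with independent $\mathcal N(0,1)$ entries and are all trained. For $L=1$ this is the network of Wang, Mianjy and Arora, multiplied by $\sqrt2$. The factor $L^{-1/2}$ gives the tangent features unit norm at every depth.

The adversary sees an i.i.d. sample $(x_i,y_i)_{i=1}^n$ and replaces $x_i$ by $\tilde x_i=x_i+\delta_i$. It has *per-sample budget* $B$ if $\max_i\|\delta_i\|\le B$, and *overall budget* $S$ if $\sum_i\|\delta_i\|\le S$. It knows $\mathcal D$ and the algorithm, but not the learner's random bits.

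The learner shuffles the poisoned sample uniformly. We index examples in the shuffled order. Starting from the initialization $W_1$, it runs
$$W_{t+1}=W_t-\eta\,\nabla_W\,\ell\big(y_tf(\tilde x_t;W_t)\big),\qquad \ell(v)=\ln(1+e^{-v}).$$
We measure the expected clean error averaged over the iterates,
$$\mathcal E=\frac1n\sum_{t=1}^n\mathbb P\big(yf(x;W_t)\le0\big),$$
where the probability is over training and a fresh $(x,y)\sim\mathcal D$.

Constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ may depend on $\mathcal D$. They never depend on $L,m,n,\eta$ or the budgets.

### 1.2. Related Work

**Poisoning and model size.** The closest work is Wang, Mianjy and Arora (2021), whose threat model we adopt. Their network guarantees are sufficient conditions for one hidden layer. Manoj and Blum (2021) relate backdoors to excess capacity, and Hoang (2024) studies the effect of dimension on poisoned linear and logistic regression. Mohgaonkar et al. (2026) use tangent kernels to certify predictions against label poisoning. Adding noise to training inputs is an established empirical defense (Liu et al., 2022). We know of no earlier tight bound on poisoning tolerance as a function of depth.

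**Tangent kernels of deep networks.** Wide networks are known to follow kernel dynamics (Jacot et al., 2018; Allen-Zhu et al., 2019; Arora et al., 2019). Huang et al. (2020) showed that the deep ReLU kernel degenerates to a constant plus a spike. Buchanan et al. (2021) and T. Wang et al. (2021) quantified its localization at scale $1/L$ and used it to classify curves. Parts (a) and (b) of Proposition 2.1 are estimates of that kind. We prove them, and the wide limit, in the form we need and do not claim them as new. Our regret argument follows Ji and Telgarsky (2020).

**Sets of small capacity.** The attack is modeled on a phenomenon from potential theory: small obstacles become invisible when their total capacity vanishes (Rauch & Taylor, 1975). Laplacian semi-supervised learning degenerates for a similar reason (Nadler et al., 2009). Here the depth sets the size of an obstacle, and the adversary sets their number.

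## 2. Warm-up: The Tangent Kernel at Depth $L$

One ReLU layer maps an angle $\theta$ to $\varphi(\theta)\in[0,\pi/2]$, where $\cos\varphi(\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ (Cho & Saul, 2009). Put $\theta_0=\theta$ and $\theta_{l+1}=\varphi(\theta_l)$. The infinite-width tangent kernel is
$$K_L(\theta)=\frac1L\sum_{l=0}^{L-1}\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}{\pi}\Big),\qquad K_L(0)=1. \tag{1}$$
We write $K_L(x,x')$ for $K_L(\theta(x,x'))$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS) on the sphere, with norm $\|\cdot\|$ and features $\Phi(x)=K_L(x,\cdot)$.

**Proposition 2.1.** Let $L\ge2$.

(a) On $(0,\pi)$ we have $|K_L'(\theta)|\lesssim L/(1+L\theta)^2$. Consequently $|K_L(\theta)-K_L(\pi/2)|\lesssim1/(1+L\theta)$.

(b) For $L$ at least an absolute constant $L_0$, we have $K_L=c_L+G_L$. Here $c_L\gtrsim1$ is a number, and $G_L$ is a positive semidefinite kernel with $G_L(\theta)\asymp1/(1+L\theta)$ on $[0,\pi]$.

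(c) Every polynomial $P$ satisfies $\|P\|^2\le C_PL$, where $C_P$ does not depend on $L$.

By (b), a function in $\mathcal H$ can be pushed away from a constant at $N$ points for a squared norm of $O(N)$. Doing so on a constant fraction of $\mu$ turns out to cost order $\Gamma_L$, defined below. The two costs meet when $N$ is the covering number at radius $B_L=\Gamma_L^{-1/k}$.

| Dimension | $\Gamma_L$ | $B_L$ |
|---|---|---|
| $0<k<1$ | $L^k$ | $1/L$ |
| $k=1$ | $L/\ln L$ | $(\ln L)/L$ |
| $k>1$ | $L$ | $L^{-1/k}$ |

The change at $k=1$ comes from the integrability of $1/\theta$.

**Lemma 2.2.** Under Assumption 1, for all $L\ge2$ and $x\in\mathcal X$, with $\theta=\theta(x,x')$,
$$\int\frac{d\mu(x')}{1+L\theta}\lesssim\frac1{\Gamma_L},\qquad \int\frac{L\,d\mu(x')}{(1+L\theta)^2}\lesssim\frac1{\Gamma_LB_L}.$$
If $k>1$, then also $\int\theta^{-(2-1/k)}d\mu(x')\lesssim1$.

Both statements are proved in Appendix A.

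## 3. Deep Networks

All four theorems below assume the following **standing conditions**: Assumption 1 holds, $L\ge2$, $\eta\in(0,1]$, and $m\ge m_0(n,L,d)$, where $m_0$ is the finite width given by Lemma B.1. The proofs are in Appendix C.

### 3.1. Rounding erases a class

**Theorem 3.1 (Lower bound).** Assume the standing conditions. Let $Q:\mathcal X_-\to\mathcal X_-$ be a fixed measurable map with at most $N$ values. Suppose the adversary replaces each negative input $x_i$ by $Q(x_i)$ and changes nothing else. Then, for a fresh $x\sim\mu$,
$$\frac1n\sum_{t=1}^n\mathbb P\big(f(x;W_t)\le0\big)\lesssim\frac N{\Gamma_L}+\sqrt{\frac N{\eta n}}.$$
In particular, for every $B\in(0,1]$ there is an attack with per-sample budget $B$, depending only on $\mathcal X_-$ and $B$, for which
$$\mathcal E\ge p_--C\Big(\frac{B_L}{B}\Big)^k-C\sqrt{\frac{B^{-k}}{\eta n}}.$$

The labels play symmetric roles, so the adversary can erase the majority class.

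### 3.2. Per-sample perturbations

The next result shows that rounding is optimal up to a constant factor in the budget.

**Theorem 3.2 (Matching upper bound).** Under the standing conditions, every adversary with per-sample budget $B\ge0$ leaves
$$\mathcal E\lesssim\sqrt{\frac B{B_L}}+\sqrt{\frac{\Gamma_L}{\eta n}}.$$

Thus, along any sequence of parameters with $\eta n/\Gamma_L\to\infty$, the worst-case error tends to zero if $B/B_L\to0$. It is at least $\max\{p_+,p_-\}-o(1)$ if $B\le1$ and $B/B_L\to\infty$. Taking $B=0$ shows that the same networks learn the clean distribution in both cases.

### 3.3. Overall perturbation

For $k>1$, spending the budget unevenly does not change the threshold.

**Theorem 3.3.** Assume the standing conditions and $k>1$. Every adversary with per-sample budget $\gamma/8$ and overall budget $S$ leaves
$$\mathcal E\lesssim\Big(\frac{S\,L^{1/k}}{n}\Big)^{1/3}+\sqrt{\frac L{\eta n}}.$$

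The attack of Theorem 3.1 has $S\le nB$. Hence the critical overall budget is of order $nL^{-1/k}$ when $\eta n\gg L$.

### 3.4. Dithering

*Dithering at radius $r$* means that the learner first replaces each $\tilde x_i$ by an independent uniform point of the spherical cap of angular radius $r$ around $\tilde x_i/\|\tilde x_i\|$.

**Theorem 3.4.** Assume the standing conditions, $k>1$, and $0<r\le\gamma/12$. With dithering at radius $r$, every adversary with per-sample budget $B\le r$ leaves
$$\mathcal E\lesssim r^{(k-1)/(2k)}+\sqrt{\frac L{\eta n}}.$$

Two remarks put these results in context.

First, comparing each poisoned example with its clean version does not give Theorem 3.2. For $k>1$, our separator has norm $O(\sqrt L)$, and a feature vector can move by order $\min\{1,\sqrt{LB}\}$. Multiplying these bounds gives robustness only for $B\lesssim L^{-2}$. The theorem also covers $1/L\ll B\ll L^{-1/k}$, where every training feature can move by a constant amount.

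Second, the theorems give a U-curve in depth. Let $d\ge3$, and let the positive class be uniform on three caps of radius $1/10$ whose centers are equally spaced on a great circle. Let the negative class be its antipodal image, with $p_\pm=1/2$. Then $k=d-1$. Fix a small $B$ and take $\eta n$ large.

- For $L=1$, the error is at least $1/12$ for all weights. Indeed, $f(x)-f(-x)$ is linear, so it is nonpositive at one of the centers and hence on at least half of that cap. At each such $x$, one of $x,-x$ is misclassified.
- For $2\le L\ll B^{-k}$, the error is small against every attack.
- For $B^{-k}\ll L\ll\eta n$, rounding raises the error to nearly $1/2$, while the error without poisoning stays small.

## 4. Proof sketch

At large width, the network equals its initial output plus a kernel SGD iterate $h_t\in\mathcal H$, up to a small error. Suppose the poisoned data have a unit-margin separator of squared norm $O(A)$, and put $\lambda=\ln(\eta n/A)$. Then $\|h_t\|\lesssim\lambda\sqrt A$, and most training margins are at least of order $\lambda$. Only the ratio of these two quantities matters, so the threshold contains no logarithm of $n$.

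### 4.1. Proof sketch of Theorem 3.1

1. After rounding, a positive constant minus $N$ spikes separates the data. So we may take $A=N$.
2. Every $h\in\mathcal H$ is within $O(\|h\|/\sqrt{\Gamma_L})$ of a constant in $L^2(\mu)$. When $N\ll\Gamma_L$, the iterates are therefore nearly constant on clean data, relative to their margin.
3. The positive class is untouched and is fitted with a large margin. So that constant is positive.

### 4.2. Proof sketch of Theorems 3.2–3.4

1. A separator with $A=\Gamma_L$ works for all admissible perturbations at once.
2. The feature displacements can be long, but two of them have a small inner product unless the clean inputs are close. The adversary cannot control how often clean inputs are close.
3. A vector of bounded norm cannot correlate with many nearly orthogonal displacements. So large margins on poisoned inputs transfer to most clean inputs.
4. Dithering also decorrelates the displacements of close pairs, which removes the term that grows with $L$.

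## 5. Discussion and Future Work

Wang, Mianjy and Arora give a distribution-dependent upper bound on width as part of a sufficient condition for robustness. In our setting, a distribution-dependent upper bound on depth is both necessary and sufficient. Its order is $B^{-k}$ for $k>1$, so depth is most costly on low-dimensional data.

The results have three main limitations. The width is taken large after the depth and sample size are fixed, and we do not quantify $m_0$ or treat feature learning. The constants depend on $\mathcal D$. Finally, the lower bound needs $\eta n\gg B^{-k}$, so it does not rule out a defense by very early stopping.

It would be useful to find the corresponding threshold for residual networks, whose kernels need not degenerate with depth (Huang et al., 2020), and to compute the limiting error when $B/B_L$ tends to a constant.

## Appendix A. Proofs for Section 2

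### A.1. Proof of Proposition 2.1

**The angles.** We have $\cos\varphi(\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi$. This is positive on $(0,\pi]$ and equals $\theta^3/(3\pi)+O(\theta^5)$. Hence $0<\varphi(\theta)<\theta$, and
$$\varphi(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3),\qquad \varphi'(\theta)=\Big(1-\frac\theta\pi\Big)\frac{\sin\theta}{\sin\varphi(\theta)}.$$
The function $1/\varphi(\theta)-1/\theta$ therefore extends to a positive continuous function on $[0,\pi]$. Summing it along the orbit gives
$$\theta_l\asymp\theta/\omega_l,\qquad\text{where }\omega_l=1+l\theta .$$
In particular, $\sum_l\theta_l^2\lesssim1$.

Let $P_{l,r}=\prod_{j=l}^{r-1}(1-\theta_j/\pi)$. For $0<v\le\pi/2$ we have $\ln(1-v/\pi)=3\ln(\varphi(v)/v)+O(v^2)$. Summing this identity, and applying the chain rule to $\theta_l'=d\theta_l/d\theta$, gives
$$P_{l,r}\asymp(\omega_l/\omega_r)^3,\qquad \theta_l'=P_{0,l}\frac{\sin\theta}{\sin\theta_l}\asymp\omega_l^{-2}\qquad(0<\theta\le\pi/2). \tag{2}$$
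The upper bounds in (2) also hold for $\theta>\pi/2$, because $\theta_1\le\pi/2$, $P_{0,r}\le P_{1,r}$ and $\omega_1\le1+\pi$.

**Part (a).** Let $P^{(j)}_{l,L}$ be $P_{l,L}$ with its $j$th factor omitted. Differentiating (1) gives
$$-K_L'(\theta)=P_{0,L}\sin\theta+\frac1{\pi L}\sum_{l=0}^{L-1}\cos\theta_l\sum_{j=l}^{L-1}\theta_j'\,P^{(j)}_{l,L}. \tag{3}$$
The first term is $O(\omega_L^{-3})$. We have $P^{(j)}_{l,L}\lesssim(\omega_l/\omega_L)^3$: for $j\ge1$ the omitted factor is at least $1/2$, and for $j=0$ the product is $P_{1,L}$. Moreover,
$$\sum_{j=l}^{L-1}\omega_j^{-2}\lesssim\sum_{j=l}^{L-1}\frac1{\omega_j\omega_{j+1}}=\frac{L-l}{\omega_l\omega_L}.$$
So each inner sum in (3) is $O(L\omega_l^2/\omega_L^4)=O(L/\omega_L^2)$. This proves the derivative bound, and integration proves the second claim.

**Part (b).** Let $\theta\le\pi/2$. All terms in (1) and (3) are then nonnegative. There are at least $L/4$ integers $l\in[L/4,3L/4]$. Each has $\cos\theta_l\ge\cos\varphi(\pi/2)=1/\pi$, $P_{l,L}\gtrsim1$ and $L-l\ge L/4$. Keeping only these terms, we obtain for all $L\ge2$
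$$K_L(\pi/2)\gtrsim1,\qquad -K_L'(\theta)\gtrsim\frac L{(1+L\theta)^2}\quad(0<\theta\le\pi/2). \tag{4}$$
Hence $K_L(\theta)-K_L(\pi/2)\asymp(1+L\theta)^{-1}-(1+L\pi/2)^{-1}$ on $[0,\pi/2]$. On $[\pi/2,\pi]$, this difference is $O(1/L)$ in absolute value. For a large enough absolute constant $C_1$, it follows that
$$G_L:=K_L-K_L(\pi/2)+C_1/L\asymp(1+L\theta)^{-1}.$$
By (4), $c_L:=K_L(\pi/2)-C_1/L\gtrsim1$ for $L\ge L_0$.

It remains to show that $G_L$ is positive semidefinite. Use the variable $\rho=\cos\theta$, and put $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa_1(\rho)=\cos\varphi(\theta)$. Then $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Both are power series with nonnegative coefficients summing to one. By (1), so is
$$\hat K_L(\rho):=K_L(\arccos\rho)=\sum_{j\ge0}\alpha_{L,j}\,\rho^j .$$
Since $\alpha_{L,0}=K_L(\pi/2)$, the series of $G_L$ also has nonnegative coefficients. Each $\langle x,x'\rangle^j$ is positive semidefinite, so $G_L$ is too.

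**Part (c).** Write $\succeq$ for coefficientwise domination. Dropping the term $l=0$ in (1) gives
$$\hat K_L\succeq\tfrac{L-1}L\,\hat K_{L-1}\circ\kappa_1 .$$
Suppose a series $\Psi$ has nonnegative coefficients, infinitely many of them positive. Since $\kappa_1\succeq1/\pi+\rho/2$, every coefficient of $\Psi\circ\kappa_1$ is positive. This shows that all coefficients of $\hat K_2$, of $\hat K_3$ and of $\chi:=\kappa_1\circ\kappa_1$ are positive.

Let $L\ge4$ and $\rho_0=\chi(0)\in(0,1)$. The binomial theorem gives $\chi^j\succeq j\rho_0^{j-1}(\chi-\rho_0)$, so
$$\hat K_L\succeq\tfrac12\hat K_{L-2}\circ\chi\succeq\tfrac12\hat K_{L-2}'(\rho_0)\,(\chi-\rho_0).$$
By (4), $\hat K'_{L-2}(\rho_0)\gtrsim1/L$ and $\alpha_{L,0}\gtrsim1$. Thus $\inf_{L\ge2}L\alpha_{L,j}>0$ for each $j$.

Finally, $x\mapsto(\sqrt{\alpha_{L,j}}\,x^{\otimes j})_{j\ge0}$ is a feature map for $K_L$. A polynomial $P=\sum_{j\le q}\langle T_j,x^{\otimes j}\rangle$ therefore has $\|P\|^2\le\sum_{j\le q}\|T_j\|^2/\alpha_{L,j}\le C_PL$. ∎

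### A.2. Proof of Lemma 2.2

Split the sphere into the cap of radius $1/L$ around $x$ and dyadic shells. For $q\in\{1,2\}$, Assumption 1 gives
$$\int(1+L\theta)^{-q}d\mu\lesssim L^{-k}\sum_{j\ge0:\,2^j\le\pi L}2^{j(k-q)}.$$
With $q=1$, this is $O(1/\Gamma_L)$ in all three cases. With $q=2$ and $k\le1$, it is $O(L^{-k})$, and $L^{1-k}=1/(\Gamma_LB_L)$.

If $k>1$, then $2-1/k<k$, so dyadic shells give $\int\theta^{-(2-1/k)}d\mu\lesssim1$. The second bound then follows from $(1+L\theta)^{-2}\le(L\theta)^{-(2-1/k)}$. ∎

## Appendix B. The Wide Limit

Write the inputs used by SGD as $s_tz_t$, with $\|z_t\|=1$ and $s_t\in[1/2,3/2]$. For a unit vector $x$, define the truncated initial output
$$\xi(x)=f(x;W_1)\,\mathbf 1[\|x^L\|\le2],$$
where $x^L$ is computed at initialization. Averaging over $a$ gives
$$\mathbb E\,e^{v\xi(x)}\le e^{2v^2}\qquad(v\in\mathbb R). \tag{5}$$
The kernel iterates in $\mathcal H$ are
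$$h_1=0,\qquad h_{t+1}=h_t-\eta\nabla\ell_t(h_t),\qquad \ell_t(h)=\ell\big(s_ty_t(\xi(z_t)+h(z_t))\big).$$

**Lemma B.1.** There is $m_0(n,L,d)$ such that, for all $m\ge m_0$, all $\eta\in(0,1]$, every fixed training sequence as above and every unit vector $x$,
$$\mathbb P\Big(\max_{t\le n}|f(x;W_t)-\xi(x)-h_t(x)|>\tfrac1{24}\Big)\le\frac1n .$$

*Proof.* The symbols $O_P,o_P$ refer to $m\to\infty$ with $n,L,d$ fixed. The probability estimates are uniform in the choice of inputs. By homogeneity, Steps 1 and 2 need only treat unit inputs.

Let $p^l=W^lx^{l-1}$ and $D^l=\operatorname{diag}\mathbf 1[p^l>0]$. Backpropagation reads
$$g^L=a,\qquad b^l=\sqrt{2/m}\,D^lg^l,\qquad g^l=(W^{l+1})^\top b^{l+1},\qquad \nabla_{W^l}f=L^{-1/2}b^l(x^{l-1})^\top .$$
At initialization $\|W^l\|_{\rm op}=O_P(\sqrt m)$, so $\|b^l\|=O_P(1)$.

*Step 1: the initial kernel.* Fix $x,x'$ at angle $\theta$, and use primes for quantities computed at $x'$. Given the preceding layer, the coordinates of $(p^l,p'^l)$ are i.i.d. Gaussian pairs. Chebyshev's inequality and induction on $l$ give
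$$\|x^l\|=1+o_P(1),\quad\langle x^l,x'^l\rangle=\cos\theta_l+o_P(1),\quad\tfrac2m\operatorname{tr}(D^lD'^l)=1-\theta_{l-1}/\pi+o_P(1).$$

Let $\mathcal G$ be generated by all $p^l,p'^l$, and let $\Pi_l$ project onto $\operatorname{span}(x^l,x'^l)$. By Gaussian conditioning, we may write
$$W^{l+1}=W^{l+1}\Pi_l+V^{l+1}(I-\Pi_l).$$
The first term is $\mathcal G$-measurable. The $V^{l+1}$ are standard Gaussian matrices, independent of one another and of $(\mathcal G,a)$.

Put $\zeta^L=a$ and $\zeta^l=(V^{l+1})^\top b^{l+1}$. The matrix $V^{l+1}$ is independent of $(\mathcal G,b^{l+1},b'^{l+1})$. Hence $\|\zeta^l\|_4^4=O_P(m)$, and $\langle v,\zeta^l\rangle=O_P(1)$ for every $\mathcal G$-measurable $v$ of norm $O_P(1)$.

We claim that $\|g^l-\zeta^l\|=O_P(1)$. This is trivial for $l=L$. For $l<L$, we have $g^l-\zeta^l=\Pi_lg^l-\Pi_l\zeta^l$, and $\Pi_l$ has rank at most two. If $v$ is a $\mathcal G$-measurable unit vector in its range, then
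$$\langle v,g^l\rangle=\big\langle\sqrt{2/m}\,D^{l+1}W^{l+1}v,\;g^{l+1}\big\rangle .$$
The first vector on the right is $\mathcal G$-measurable with norm $O_P(1)$. So the claim for $l+1$ shows that this is $O_P(1)$, which proves the claim for $l$.

Replace $g^l,g'^l$ by $\zeta^l,\zeta'^l$ and apply Chebyshev's inequality conditionally. This gives
$$\langle b^l,b'^l\rangle=(1-\theta_{l-1}/\pi)\langle b^{l+1},b'^{l+1}\rangle+o_P(1),$$
where the inner product on the right is read as $1$ for $l=L$. Therefore $\langle\nabla f(x;W_1),\nabla f(x';W_1)\rangle=K_L(\theta)+o_P(1)$.

*Step 2: stability.* The following bounds hold simultaneously for all $W$ with $\|W-W_1\|_F\le2n$. By induction on $l$, the vector $p^l$ changes by $O_P(1)$ and $x^l$ changes by $O_P(m^{-1/2})$, in Euclidean norm.

Initially, $O_P(m^{2/3})$ coordinates of $p^l$ have magnitude at most $m^{-1/3}$. Only $O_P(m^{2/3})$ coordinates can change by more than $m^{-1/3}$. So the set $I$ on which $D^l$ changes has size $O_P(m^{2/3})$. The initial vector $g^l$, restricted to $I$, has norm at most
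$$|I|^{1/4}\|\zeta^l\|_4+O_P(1)=o_P(\sqrt m).$$
Downward induction in the backpropagation formulas now shows that each $b^l$ changes by $o_P(1)$. Hence so does $\nabla f(x;W)$. Along a segment in $W$, the output is continuous and piecewise polynomial, and integration gives
$$f(x;W)=f(x;W_1)+\langle\nabla f(x;W_1),W-W_1\rangle+o_P(1).$$

*Step 3: the trajectory.* Apply Steps 1 and 2 to $x,z_1,\dots,z_n$. Since $|\ell'|\le1$, with probability tending to one every SGD step has length at most $2$, so all iterates stay in the ball of Step 2. For $z\in\{x,z_1,\dots,z_n\}$, we obtain
$$f(z;W_t)=\xi(z)-\eta\sum_{i<t}s_iy_i\,\ell'\big(s_iy_if(z_i;W_i)\big)K_L(z_i,z)+o_P(1).$$
The functions $\xi+h_t$ satisfy this recursion exactly. Since $\ell'$ is Lipschitz, induction on $t\le n$ completes the proof. ∎

## Appendix C. Proofs for Section 3

### C.1. Norms and margins

**Lemma C.1.** Assume the standing conditions. Let $A\ge1$, $\tau=\eta n/A\ge e$ and $\lambda=\ln\tau$. Suppose the training sequence $(s_tz_t,y_t)$ is independent of the initialization and has $s_t\in[1/2,3/2]$. Suppose a fixed $u\in\mathcal H$ satisfies $\|u\|^2\lesssim A$ and $y_tu(z_t)\ge1$ for all $t$. Then there is $R\lesssim\lambda\sqrt A$ such that
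$$\mathbb P\big(\max_t\|h_t\|>R\big)\lesssim\tau^{-1},\qquad \frac1n\sum_{t=1}^n\mathbb P\big(y_th_t(z_t)\le\lambda/6\big)\lesssim\tau^{-1/2}. \tag{6}$$
Moreover, for each $t$ and a fresh $x\sim\mu$,
$$\mathbb P\big(|f(x;W_t)-h_t(x)|\ge\lambda/12\big)\lesssim\tau^{-1/2}. \tag{7}$$

*Proof.* The loss $\ell$ is nonnegative and $1/4$-smooth, so $(\ell')^2\le\ell/2$. Thus $\|\nabla\ell_t(h)\|^2\le\frac98\ell_t(h)$. Put $v=4\lambda u$. Convexity and $\eta\le1$ give
$$\|h_{t+1}-v\|^2\le\|h_t-v\|^2-\tfrac\eta2\ell_t(h_t)+2\eta\,\ell_t(v). \tag{8}$$
We have $\ell_t(v)\le e^{-2\lambda}e^{-s_ty_t\xi(z_t)}$. By (5), the sum $Z=2\eta\sum_t\ell_t(v)$ has $\mathbb EZ\lesssim\eta n\tau^{-2}=A/\tau$. So $Z\le A$ with probability $1-O(1/\tau)$. On this event, (8) gives $\|h_t\|\le R:=2\|v\|+\sqrt A$ for all $t$.

Summing (8) also gives $\frac1n\sum_t\mathbb E\,\ell_t(h_t)\lesssim\lambda^2/\tau$. If $y_th_t(z_t)\le\lambda/6$ and $|\xi(z_t)|<\lambda/24$, then $\ell_t(h_t)\ge\ell(\lambda/3)\ge\tau^{-1/3}/2$. By (5), any unit vector $z$ independent of the initialization has
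$$\mathbb P(|\xi(z)|\ge\lambda/24)\le2e^{-c\lambda^2}\lesssim\tau^{-1/2}.$$
Markov's inequality and $\lambda^2\tau^{-2/3}\lesssim\tau^{-1/2}$ now prove (6). The same tail bound and Lemma B.1 prove (7), because $\lambda\ge1$ and $n\ge\tau$. ∎

### C.2. Proof of Theorem 3.1

We may assume that $\eta n\ge eN$ and that $N/\Gamma_L$ is below any fixed constant, since otherwise the bound is trivial. As $\Gamma_L\le2L$, we then have $L\ge L_0$, and $N/L$ is small.

Let $\|\cdot\|_G$ be the RKHS norm of $G_L$. The rule for sums of kernels (Aronszajn, 1950) states that
$$\|h\|^2=\min\{b^2/c_L+\|g\|_G^2:\ h=b+g,\ b\in\mathbb R\}. \tag{9}$$

*Step 1: a separator of squared norm $O(N)$.* Let $q_1,\dots,q_N$ list the values of $Q$. Choose $\beta\in[0,\infty)^N$ to maximize
$$2\sum_j\beta_j-\sum_{i,j}\beta_i\beta_jG_L(q_i,q_j).$$
A maximizer exists because $G_L>0$. Put $v=\sum_j\beta_jG_L(q_j,\cdot)$. Optimality gives $v(q_j)\ge1$, with equality when $\beta_j>0$. Positivity of $G_L$ then gives $\beta_j\le1/G_L(0)\lesssim1$, and
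$$\|v\|_G^2=\sum_j\beta_jv(q_j)=\sum_j\beta_j\lesssim N .$$
On $\mathcal X_+$ we have $v\le CN/(L\gamma)\le1/3$. So $u=2-3v$ is at least $1$ on $\mathcal X_+$ and at most $-1$ at every $q_j$. By (9), $\|u\|^2\lesssim N$. We apply Lemma C.1 with $A=N$.

*Step 2: the iterates are nearly constant.* Let $h_t=b_t+g_t$ attain the minimum in (9), and put $J=\int g_t^2\,d\mu$. The reproducing property and Cauchy–Schwarz give
$$J^2\le\|g_t\|_G^2\iint g_t(x)g_t(x')G_L(x,x')\,d\mu\,d\mu\le\|g_t\|_G^2\;J\,\sup_{x\in\mathcal X}\int G_L(x,x')\,d\mu(x').$$
The last step uses $G_L\ge0$ and $2g_t(x)g_t(x')\le g_t(x)^2+g_t(x')^2$. On the event $\|h_t\|\le R$, Lemma 2.2 yields $J\lesssim\lambda^2N/\Gamma_L$. Therefore
$$\mu\{|g_t|\ge\lambda/24\}\le CN/\Gamma_L\le p_+/2. \tag{10}$$

*Step 3: the constant is positive.* Suppose $\|h_t\|\le R$ and $b_t\le\lambda/8$. By (10), a subset of $\mathcal X_+$ of $\mu$-measure at least $p_+/2$ has $h_t\le\lambda/6$. Since $Q$ is fixed, $(x_t,y_t)$ is independent of $h_t$. Positive examples are unchanged, so
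$$\mathbb P(\|h_t\|\le R,\ b_t\le\lambda/8)\le\frac2{p_+}\,\mathbb P\big(y_th_t(z_t)\le\lambda/6\big).$$
If instead $\|h_t\|\le R$ and $b_t>\lambda/8$, then (10) gives $h_t>\lambda/12$ outside a set of measure $CN/\Gamma_L$. Averaging over $t$ and using (6) and (7) proves the first claim.

For the second claim, take a maximal subset of $\mathcal X_-$ with pairwise angles greater than $B$, and let $Q$ map each point to a nearest element. Then $\|Q(x)-x\|\le B$. The caps of radius $B/2$ around these elements are disjoint, so Assumption 1 gives $N\lesssim B^{-k}$. Finally, $\mathbb P(yf\le0)\ge p_--\mathbb P(f\le0)$. ∎

### C.3. A separator for all attacks

**Lemma C.2.** Let $r_0=\gamma/4$ if $k>1$, and $r_0=\min\{\gamma/4,2B_L\}$ if $k\le1$. There is $u\in\mathcal H$ with $\|u\|^2\lesssim\Gamma_L$ such that $yu(z)\ge1$ whenever $z$ is within angle $r_0$ of $\mathcal X_y$.

*Proof.* The closed $\gamma/4$-neighborhoods of the two classes are disjoint. By Stone–Weierstrass, a polynomial depending only on $\mathcal D$ separates them with margin one. Proposition 2.1(c) then settles the case $k>1$. It also settles the case where $L$ is below any fixed constant.

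Now let $k\le1$ and let $L$ be large. Put $v=\mathbb E_{(x',y')\sim\mathcal D}[y'G_L(x',\cdot)]$. By (9) and Lemma 2.2,
$$\|v\|^2\le\iint G_L\,d\mu\,d\mu\lesssim1/\Gamma_L .$$
Let $z$ be within angle $r_0$ of $x\in\mathcal X_y$. Since $B_L\ge1/L$, Proposition 2.1(b) and Assumption 1 give
$$\int G_L(z,x')\,d\mu(x')\gtrsim\frac1L\int\frac{d\mu(x')}{3B_L+\theta(x,x')}\gtrsim\frac1L\int_0^1\frac{r^k\,dr}{(3B_L+r)^2}\gtrsim\frac1{\Gamma_L}.$$
The class $-y$ contributes only $O(1/(L\gamma))=o(1/\Gamma_L)$ to the integral on the left. Hence $yv(z)\gtrsim1/\Gamma_L$. Take $u=C\,\Gamma_Lv$. ∎

### C.4. From poisoned margins to clean error

Let $\Delta_i=\Phi(z_i)-\Phi(x_i)$. For $r\ge0$, put
$$I_i=\mathbf 1[\theta(x_i,z_i)\le r],\qquad M(r)=\mathbb E\big[I_1I_2\,|\langle\Delta_1,\Delta_2\rangle|\big].$$
After shuffling, the tuples $(x_i,y_i,s_i,z_i)$ are exchangeable, with or without dithering. The clean pairs $(x_i,y_i)$ are still i.i.d.

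**Lemma C.3.** Assume the standing conditions and $\eta n\ge e\Gamma_L$. Suppose $s_i\in[1/2,3/2]$ and $\theta(x_i,z_i)\le r_0$ for all $i$. Then, for every $r\ge0$,
$$\mathcal E\lesssim\sqrt{\Gamma_L/(\eta n)}+\mathbb P(I_1=0)+\sqrt{\Gamma_LM(r)} .$$

*Proof.* Apply Lemma C.1 with $A=\Gamma_L$ and the separator of Lemma C.2. Let $\psi$ equal $1$ on $(-\infty,\lambda/12]$, equal $0$ on $[\lambda/6,\infty)$, and be linear in between. It is $12/\lambda$-Lipschitz. By (6) and (7), it suffices to bound the average over $t$ of
$$\mathbb E\big[\mathbf 1[\|h_t\|\le R]\;\mathbb E_{\mathcal D}\,\psi(yh_t(x))\big].$$

Fix $t$ and let $q=n-t+1$. Symmetrization and contraction for an RKHS ball (see Bartlett & Mendelson, 2002) give
$$\mathbb E\sup_{\|h\|\le R}\Big[\mathbb E_{\mathcal D}\psi(yh(x))-\frac1q\sum_{j\ge t}\psi(y_jh(x_j))\Big]\lesssim\frac R{\lambda\sqrt q}\lesssim\sqrt{\frac{\Gamma_L}q}. \tag{11}$$
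The supremum is nonnegative, as $h=0$ shows. Next,
$$\psi(y_jh_t(x_j))\le\psi(y_jh_t(z_j))+(1-I_j)+\frac{12}\lambda I_j|\langle h_t,\Delta_j\rangle|. \tag{12}$$
The iterate $h_t$ depends only on the initialization and the first $t-1$ tuples. So for $j\ge t$, exchangeability gives
$$\mathbb E\,\psi(y_jh_t(z_j))=\mathbb E\,\psi(y_th_t(z_t))\le\mathbb P\big(y_th_t(z_t)\le\lambda/6\big).$$

For the last term of (12), let $\varepsilon_j$ be the sign of $\langle h_t,\Delta_j\rangle$. When $\|h_t\|\le R$,
$$\sum_{j\ge t}I_j|\langle h_t,\Delta_j\rangle|\le R\,\Big\|\sum_{j\ge t}\varepsilon_jI_j\Delta_j\Big\|\le R\Big(\sum_{i,j\ge t}I_iI_j|\langle\Delta_i,\Delta_j\rangle|\Big)^{1/2}.$$
Since $\|\Delta_j\|\le2$, the right side has expectation at most $Rq\sqrt{4/q+M(r)}$.

Combine these bounds with (11) and average over $t$. The claim follows from (6), $R/\lambda\lesssim\sqrt{\Gamma_L}$, $\frac1n\sum_{q=1}^nq^{-1/2}\le2/\sqrt n$ and $\eta\le1$. ∎

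**Lemma C.4.** For every adversary and every $r\le2B_L$, we have $\Gamma_LM(r)\lesssim r/B_L$.

*Proof.* Put $\theta=\theta(x_1,x_2)$, and expand
$$\langle\Delta_1,\Delta_2\rangle=[K_L(z_1,z_2)-K_L(z_1,x_2)]-[K_L(x_1,z_2)-K_L(x_1,x_2)]. \tag{13}$$
When $I_1I_2=1$, the two angles in each bracket differ by at most $r$ and are at least $\theta-2r$. Proposition 2.1(a) gives
$$I_1I_2|\langle\Delta_1,\Delta_2\rangle|\lesssim\frac{rL}{(1+L\theta)^2}\qquad\text{if }\theta>4r\text{ or }r\le2/L. \tag{14}$$
The right side depends only on the independent clean inputs. By Lemma 2.2, its expectation is $O(r/(\Gamma_LB_L))$.

If $k<1$, then $r\le2/L$, so (14) covers all pairs. If $k\ge1$, the remaining pairs have probability $O(r^k)$ and satisfy $|\langle\Delta_1,\Delta_2\rangle|\le4$. Their contribution to $\Gamma_LM(r)$ is $O((r/B_L)^k)=O(r/B_L)$. ∎

### C.5. Proofs of Theorems 3.2–3.4

We may assume $\eta n\ge e\Gamma_L$, since otherwise the bounds are trivial. If $\|\delta_i\|\le\gamma/8$, which is less than $1/2$, then
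$$\|\tilde x_i\|\in[1/2,3/2],\qquad\theta(x_i,\tilde x_i)\le\arcsin\|\delta_i\|\le2\|\delta_i\| .$$

**Theorem 3.2.** Since $B_L\le1$, the bound is trivial unless $B\le\min\{B_L,\gamma/8\}$. In that case take $r=2B\le r_0$. Then every $I_i$ equals $1$, and Lemmas C.3 and C.4 give the result. ∎

**Theorem 3.3.** Put $\epsilon=S/(nB_L)$. The case $\epsilon=0$ follows from Theorem 3.2, and the case $\epsilon>1$ is trivial. Otherwise take $r=B_L\epsilon^{2/3}$. Exchangeability gives $\mathbb E\|\delta_1\|\le S/n$, so
$$\mathbb P(I_1=0)\le\frac{2S}{nr}=2\epsilon^{1/3}.$$
Lemma C.4 gives $\sqrt{\Gamma_LM(r)}\lesssim\epsilon^{1/3}$. Lemma C.3 completes the proof. ∎

**Theorem 3.4.** The dithered inputs have $s_i=1$ and $\theta(x_i,z_i)\le3r\le r_0$. By Lemma C.3, it suffices to show that $L\,M(3r)\lesssim r^{1-1/k}$.

Assumption 1 with $k>1$ forces $d\ge3$. If $z$ is uniform on a cap of radius $r$ and $w$ is any fixed point, then $\mathbb P(\theta(z,w)\le v)\lesssim(v/r)^{d-1}$. Since $d-1\ge2$, this gives $\mathbb E[1/\theta(z,w)]\lesssim1/r$.

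Condition on the clean and poisoned samples, and put $\theta=\theta(x_1,x_2)$. Subtract $K_L(\pi/2)$ from each of the four terms of (13), and apply Proposition 2.1(a). The conditional expectation of $|\langle\Delta_1,\Delta_2\rangle|$ is then $O(1/(Lr)+1/(L\theta))$. For $\theta\le12r$, this is $O(1/(L\theta))$. For $\theta>12r$, (14) at radius $3r$ gives $O(r/(L\theta^2))$. In both cases the conditional expectation is at most
$$\frac C{L\theta}\min\Big\{1,\frac r\theta\Big\}\le\frac{C\,r^{1-1/k}}{L\,\theta^{2-1/k}}.$$
The last bound of Lemma 2.2 now gives $L\,M(3r)\lesssim r^{1-1/k}$. ∎
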